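# Clustered Outliers in Spatial Functional Linear Regression: An Isoperimetric Minimax Theory for Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Outliers in areal data often occupy whole regions. We study the spatial autoregressive scalar-on-function model when an adversary replaces the curves and responses on an unknown set of at most $V$ of the $n$ sites, with at most $P$ boundary edges. We assume Gaussian errors, independent Gaussian curves, a Sobolev slope, and contiguity weights on a connected network of bounded degree.

On every such network, an explicit isoperimetric index determines, up to logarithmic factors, how much contamination is compatible with a given accuracy. This holds for both the spatial parameter and the slope. For $1\le P\le V\le cn$ we also obtain exact rates. On every network of isoperimetric dimension greater than two, the minimax error for the spatial parameter is of order $n^{-1/2}+P/n$. It does not depend on $V$, and it is attained without knowing $V$ or $P$. Dimension two is critical: on every planar network the error is at least of order $(P/n)\{\log\log(16V/P)\}^{1/2}$, and this term is sharp on the square lattice. On every tree the rate is $n^{-1/2}+(PV)^{1/2}/n$. The main tool is a random hierarchy of blocks built from an isoperimetric inequality alone.

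*Keywords*: adversarial contamination; functional linear regression; isoperimetric inequality; minimax rate; spatial autoregressive model.

## 1 Introduction

Regression of a scalar on a curve goes back to Hastie and Mallows (1993). For areal data it is usually combined with a spatial lag (see, e.g., Huang et al., 2021), which gives the spatial scalar-on-function regression model (SSoFRM)

$$
Y=\beta_0\mathbf 1_n+\rho\mathbf WY+\int_{\mathcal I}\mathcal X(t)\beta(t)\,dt+\epsilon. \tag{1}
$$

Beyaztas, Mandal and Shang (2024) protect this model against outliers by combining robust dimension reduction with the M-estimator of Tho et al. (2023). Mutis, Beyaztas and Shang (2026) add redescending losses and a limit theory in fixed dimension. In the COVID-19 analysis of the former paper, the outlying observations occur in neighboring counties. An influence function at a single point cannot say whether such clustering helps or hurts.

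Minimax theory based on the number of outliers cannot say so either. With $V$ arbitrary outliers, an error of order $V/n$ is unavoidable in Gaussian location and regression models (Chen, Gao and Ren, 2018; Gao, 2020). Li and Neykov (2026) treat nonparametric regression. A fixed fraction of outliers thus rules out consistency. Patches of outliers have long been considered in time series (Martin and Yohai, 1986), and blockwise methods tolerate corrupted blocks of dependent data (Lovas and Tukora, 2026). When corruption respects *known* batches of size $m$, its effect falls by a factor $m^{1/2}$ (Qiao and Valiant, 2018). On a map there are no known batches. The corrupted region has an unknown shape, and the contiguity network need not resemble a lattice.

This study determines what the position of the outliers is worth. We assume Gaussian errors, i.i.d. Gaussian curves with a known order of smoothness, a Sobolev slope, and contiguity weights of bounded degree. The corrupted set has at most $V$ sites and at most $P$ boundary edges. Theorem 1 finds the tolerable contamination on every such network up to logarithmic factors. Theorem 2 gives exact rates when $1\le P\le V\le cn$. The minimax error for $\rho$ is then of order $n^{-1/2}+\Lambda/n$, where the effective number of outliers $\Lambda$ is as follows.

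| Network (connected, bounded degree) | $\Lambda$ |
|---|---|
| any network of isoperimetric dimension $d>2$ | $P$ |
| planar, with isoperimetric dimension $2$ and quadratic volume growth | $P\{\log\log(16V/P)\}^{1/2}$ |
| any tree | $(PV)^{1/2}$ |

The same $\Lambda$ governs the slope. On all networks considered, and in this range of $V$ and $P$, the minimax errors vanish exactly when $P/n\to0$, even if a constant fraction of the sites is corrupted.

The reason is that a sum of $m$ scores, clipped at a multiple of its standard deviation, can be moved by only about $m^{1/2}$. An adversary in dimension $d$ needs about $m^{1-1/d}$ boundary edges to enclose $m$ sites. The same competition underlies the Imry–Ma phenomenon in disordered spin systems (Aizenman and Wehr, 1990). There, Dario, Harel and Peled (2021) obtained iterated-logarithm bounds in the plane from rare block fluctuations at many scales. Our planar lower bound also uses that mechanism.

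The main difficulty is to find suitable blocks in a network without coordinates. Lemma B.1 constructs them from isoperimetry alone. It is a randomized form of the boxing inequality of Gustin (1960). Its proof uses the minimax approach to random trees of Alon et al. (1995) and Räcke (2008), and aggregation trees with concave costs as in Goel and Estrin (2005). Lemma B.2 uses a ball-cutting argument of Gromov (1983). Recursive robust aggregation appears in Rousseeuw and Bassett (1990). Selection by pairwise tests is due to Le Cam and Birgé (see Birgé, 2006), and the sequential coupling in Lemma D.1 is that of Marton (1996).

Section 2 sets up the model, Section 3 defines the estimators, Section 4 states the results, and Section 5 concludes. The Appendix contains the conditions and all proofs.

## 2 Model and notations

The sites $1,\dots,n$ are the vertices of a known connected graph, and $\mathbf W=(w_{ij})$ is a row-normalized weight matrix on its edges. For a set $S$ of sites, $\partial S$ is the set of edges with exactly one endpoint in $S$. We write $S^+$ for the set of sites within graph distance two of $S$, and $N_i=\{i\}^+$.

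Fix an orthonormal basis $(\phi_j)$ of $\mathcal L^2(\mathcal I)$ and numbers $a>1$ and $s>0$. For a function $h$, put $h_j=\langle h,\phi_j\rangle$ and $\|h\|_*^2=\sum_jj^{-a}h_j^2$. The curves have an unknown covariance operator $\Gamma$ with $\langle\Gamma h,h\rangle\asymp\|h\|_*^2$, and the slope has smoothness $s$. The precise assumptions are Conditions $C_1$–$C_3$ in Appendix A. Set

$$
\theta=\frac{2s}{2s+a},\qquad \gamma=\frac{2s+a}{2(2s+a+1)}.
$$

The letters $c$ and $C$ denote positive constants that depend only on the constants in the conditions in force.

Model (1) has the reduced form

$$
Y=\mu\mathbf 1_n+(\mathbb I_n-\rho\mathbf W)^{-1}U,\qquad U_i=\langle\mathcal X_i,\beta\rangle+\epsilon_i .
$$

Here $\mu=\beta_0/(1-\rho)$, and the $U_i$ are i.i.d. $N(0,\tau^2)$ with $\tau^2=\sigma^2+\langle\Gamma\beta,\beta\rangle$. The law of $Y$ therefore depends only on $\vartheta=(\mu,\rho,\tau)$. This vector lies in a known compact box on which $\tau$ is bounded away from zero.

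An adversary sees the parameters and the data, and may randomize. It chooses a set $S$ with $|S|\le V$ and $|\partial S|\le P$, and replaces $(\mathcal X_i,Y_i)$, $i\in S$, by arbitrary values. This covers leverage points and vertical outliers.

Let $R_\rho(V,P)$ be the infimum of those $r$ for which some estimator satisfies $\mathbb P(|\widehat\rho-\rho|>r)\le1/10$ for all parameters and all adversaries. Define $R_\beta(V,P)$ in the same way, using the $\mathcal L^2$ error of $\widehat\beta$.

We combine the two budgets into the subadditive function

$$
\operatorname{cost}(S)=\frac{|\partial S|}{P}+\frac{|S|}{V}.
$$

Every set of cost at most one is available to the adversary, and every available set has cost at most two. For $0<\delta\le1$ and $m\ge1$, define the isoperimetric index

$$
\Phi(\delta,m)=\max_{A:\,|A|\ge m}\ \min_{S:\,S\cap A\ne\emptyset}\ \operatorname{cost}(S)\,\frac{|A|}{|A\cap S|}\,\min\bigl\{1,\delta|A\cap S|^{1/2}\bigr\}, \tag{2}
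$$

with $\Phi=0$ if $m>n$. The set $A$ is the part of the network on which the statistician relies. The last factor is the order of the probability that $A\cap S$ must be altered to hide a parameter change of size $\delta$ there.

## 3 Estimation

Estimation has two stages. The first estimates $\vartheta$ from the responses, and the second estimates $\beta$ from the spatial residuals. Both compare candidate values in pairs, using scores that are summed and clipped along a hierarchy of blocks.

### 3.1 Hierarchies

A *hierarchy on $A$* consists of a subset $A'\subseteq A$ with $|A'|\ge|A|/2$ and partitions $\mathcal P_0,\dots,\mathcal P_K$ of $A'$. Each partition refines the next, and $\mathcal P_0$ consists of singletons. A block $B\in\mathcal P_k$ has weight

$$
g(B)=t_k|B|^{1/2},\qquad t_k^2=2\log\{2+\min(k,K-k)\}.
$$

Thus $t_k\ge1$ and $\sum_ke^{-t_k^2}\le2$. Let $\kappa(S)$ be the least total weight of a family of blocks covering $S\cap A'$. For a random hierarchy, $\bar\kappa(S)$ denotes its expectation.

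The estimator uses a set $A$ and, for each $u\in(0,1]$, a random hierarchy on $A$ whose blocks have at most $u^{-2}$ sites. We write $\bar\kappa_u$ for its covering function. These objects do not depend on the data and are constructed in Appendix B.

### 3.2 Scores

Distances are Euclidean for $\vartheta$ and measured in $\|\cdot\|_*$ for $\beta$. We rescale each by a constant so that both parameter sets have diameter at most one.

To compare $\vartheta'$ with $\vartheta''$, take

$$
z_i=\cos(\omega_i^\top Y_{N_i}+\varphi_i),
$$

where $|\omega_i|\le1$ and $\varphi_i$ maximize $\mathbb E_{\vartheta''}z_i-\mathbb E_{\vartheta'}z_i$. The reference expectation $\mathbb E_0$ is $\mathbb E_{\vartheta'}$.

To compare $\beta'$ with $\beta''$, given $\widehat\vartheta$, take $z_i=\sin(e_i)\sin(x_i)$, where

$$
e_i=\bigl[(\mathbb I_n-\widehat\rho\,\mathbf W)(Y-\widehat\mu\mathbf 1_n)\bigr]_i-\langle\mathcal X_i,\beta'\rangle,\qquad x_i=\frac{\langle\mathcal X_i,\beta''-\beta'\rangle}{\|\beta''-\beta'\|_*}.
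$$

Here $\mathbb E_0$ is the expectation with $e_i$ replaced by $\epsilon_i$.

### 3.3 The estimates

Fix an odd $C^1$ function $\psi$ with $\psi(x)=x$ on $[-1,1]$, $|\psi|\le2$ and $0\le\psi'\le1$. The constants $c_1$ and $L$ below are chosen in Appendix C.

**Algorithm 1** (comparison of two candidates at distance $u$).

1. Given a hierarchy, set $T_{\{i\}}=z_i-\mathbb E_0z_i$ at level zero.
2. For $k=1,\dots,K$ and $B\in\mathcal P_k$, let $H_B$ be the sum of $T_{B'}$ over the blocks $B'\in\mathcal P_{k-1}$ inside $B$. Put
$$
\widetilde T_B=Lg(B)\,\psi\!\left(\frac{H_B}{Lg(B)}\right),\qquad T_B=\widetilde T_B-\mathbb E_0\widetilde T_B .
$$
3. Let $F$ be the average of $\sum_{B\in\mathcal P_K}T_B$ over the random hierarchy attached to $u$.
4. The second candidate wins if $F>c_1u|A|/4$. Otherwise the first wins.

In the second stage all centering constants vanish by the symmetry $\epsilon\mapsto-\epsilon$, so $\sigma$ and $\Gamma$ need not be known.

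Given a finite set of candidates, compare every pair once. The *radius* of a candidate is its largest distance to a candidate that beats it, or zero if there is none. Select a candidate of least radius.

For $\widehat\vartheta$, the candidates form a grid $\mathcal N_1$ of mesh of order $|A|^{-1/2}$. For $\widehat\beta$, they form a minimal $|A|^{-\gamma}$-net $\mathcal N_2$ of the slope class. This class is an ellipsoid whose semi-axes in $\|\cdot\|_*$ are of order $j^{-s-a/2}$. Its entropy at scale $r$ is at most $Cr^{-2/(2s+a)}$ (Kolmogorov and Tikhomirov, 1961), so $\log|\mathcal N_2|\le C|A|^{1-2\gamma}$.

## 4 Minimax rates

Put $\ell(\delta)=\log(2/\delta)\{\log\log(16/\delta)\}^{1/2}$.

**Theorem 1.** *Assume $C_1$–$C_3$, so that the model is Gaussian and the network is any connected graph of bounded degree. Let $V,P>0$ and $0<\delta\le1$.*

*(a) If $\Phi(\delta,\delta^{-2})\ge C\ell(\delta)$, then $R_\rho(V,P)\le C\delta$. If $\Phi(\delta,\delta^{-2})\le(4+4\log n)^{-1}$, then $R_\rho(V,P)\ge c\delta$.*

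*(b) If $\Phi(\delta,\delta^{-1/\gamma})\ge C\ell(\delta)$, then $R_\beta(V,P)\le C\delta^\theta$. If $\Phi(\delta,\delta^{-1/\gamma})\le(4+4\log n)^{-1}$, then $R_\beta(V,P)\ge c\delta^\theta$.*

Multiplying $V$ and $P$ by a common factor divides $\Phi$ by that factor. Theorem 1 therefore locates the largest budget compatible with an accuracy of given order, to within a factor $C\ell(\delta)\log n$.

Exact rates follow when the network has a dimension. Conditions $C_4(d)$, $C_5(d)$ and $C_6$ in Appendix A require, respectively, a $d$-dimensional isoperimetric inequality, $d$-dimensional separators, and at most quadratic volume growth. Define

$$
\Lambda_d=\begin{cases}P, & d>2,\\[2pt] P\{\log\log(16V/P)\}^{1/2}, & d=2,\\[2pt] P^{d/2}V^{1-d/2}, & 1\le d<2.\end{cases}
$$

**Theorem 2.** *Assume $C_1$–$C_3$ and $1\le P\le V\le cn$, with $c$ sufficiently small. Let $d\ge1$.*

*(a) Under $C_4(d)$, together with $C_6$ if $d=2$,*

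$$
R_\rho(V,P)\le C\Bigl(n^{-1/2}+\frac{\Lambda_d}{n}\Bigr),\qquad R_\beta(V,P)\le C\Bigl\{n^{-s/(2s+a+1)}+\Bigl(\frac{\Lambda_d}{n}\Bigr)^{\theta}\Bigr\}.
$$

*For $d>2$, the estimators do not depend on $V$ or $P$.*

*(b) Both inequalities hold in reverse, with $c$ in place of $C$, on every network if $d>2$, and under $C_5(d)$ if $d\le2$.*

Expanders and cubes in $\mathbb Z^3$ fall under the case $d>2$. Squares in $\mathbb Z^2$ satisfy all three conditions with $d=2$, and trees satisfy $C_4(1)$ and $C_5(1)$. Every planar network satisfies $C_5(2)$. Hence the rate $n^{-1/2}+P/n$ cannot hold uniformly in $V$ and $P$ on any sequence of growing planar networks.

**Corollary 1.** *Assume $C_1$–$C_3$ and $1\le P\le V\le cn$. On every network,*

$$
c\Bigl(n^{-1/2}+\frac Pn\Bigr)\le R_\rho(V,P)\le C\Bigl(n^{-1/2}+\frac{(PV)^{1/2}}n\Bigr).
$$

*Along any sequence with $n\to\infty$, each of $R_\rho$ and $R_\beta$ tends to zero if and only if $P/n\to0$.*

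*Proof.* Every connected graph satisfies $C_4(1)$. Apply Theorem 2(a) with $d=1$ and Theorem 2(b) with $d=3$. ∎

## 5 Conclusion

In the Gaussian SSoFRM on a bounded-degree network, the damage done by outliers depends on their boundary and on the isoperimetry of the network. Above dimension two, only the boundary matters, as long as the corrupted fraction stays below a small constant. Several questions remain open.

1. Theorem 1 has a logarithmic gap, and we do not know whether $C_6$ is needed in Theorem 2.
2. The estimators establish attainability. The slope estimator searches a net of exponential size, and we give no efficient algorithm.
3. Dense weight matrices, such as the inverse-distance weights of Beyaztas, Mandal and Shang (2024), are not covered. Neither are non-Gaussian or spatially dependent curves.

## Appendix A Conditions

Let $M\ge1$ and $0<\bar\rho<1$ be known constants.

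- **$C_1$.** The graph is connected and $n\ge M+2$. The rows of $\mathbf W$ sum to one, $w_{ij}\ge1/M$ if $i$ and $j$ are adjacent, and $w_{ij}=0$ otherwise. Moreover $\|(\mathbb I_n-\rho\mathbf W)^{-1}\|_{\rm op}\le M$ for all $|\rho|\le\bar\rho$.
- **$C_2$.** The curves are i.i.d. centered Gaussian, with $M^{-1}\|h\|_*^2\le\langle\Gamma h,h\rangle\le M\|h\|_*^2$ for all $h$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the curves.
- **$C_3$.** The parameters range over $|\rho|\le\bar\rho$, $|\beta_0|\le M$, $1/M\le\sigma\le M$ and $\sum_jj^{2s}\beta_j^2\le M^2$.
- **$C_4(d)$.** $|\partial S|\ge|S|^{1-1/d}/M$ whenever $1\le|S|\le n/2$.
- **$C_5(d)$.** Every set of $m\ge2$ sites splits into two parts, each with at least $m/M$ sites, joined by at most $Mm^{1-1/d}$ edges.
- **$C_6$.** Every graph ball of radius $r\ge1$ has at most $Mr^2$ sites.

Condition $C_1$ bounds the degrees by $M$, so

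$$
|S^+|\le C|S|,\qquad |\partial S^+|\le C|\partial S|. \tag{3}
$$

Its resolvent bound holds automatically for a row-normalized adjacency matrix of bounded degree. The covariance assumption in $C_2$ is a link condition of the kind used by Cardot and Johannes (2010). Bounded-degree planar graphs satisfy $C_5(2)$ by the separator theorem of Lipton and Tarjan (1979).

## Appendix B Construction of the hierarchies

**Lemma B.1.** *Let $f(S)=\alpha|\partial S|+\alpha'|S|$ with $\alpha,\alpha'\ge0$. Let $b=2^K$ and $0\le\nu<1$. Suppose that $f(S)\ge|S\cap A|^\nu$ whenever $1\le|S\cap A|\le b$. Then there is a random hierarchy on $A$, with blocks of at most $b$ sites, such that for every $S$,*

$$
\bar\kappa(S)\le C_\nu\Bigl\{H f(S)+\frac{|S\cap A|}{b^{1/2}}\Bigr\},\qquad H=\sum_{k=0}^Kt_k2^{k(1/2-\nu)}. \tag{4}
$$

*Proof.* There are finitely many sets and finitely many hierarchies of depth $K$. By the minimax theorem, it suffices to fix a random set $S$ and find one hierarchy for which (4) holds in expectation over $S$.

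Add a point $o$ that never belongs to $S$. Define a pseudometric and some related quantities by

$$
D(i,j)=\mathbb P(S\text{ contains exactly one of }i,j),\qquad p_i=D(i,o),\qquad \bar p=\frac1{|A|}\sum_{i\in A}p_i .
$$

Then

$$
\mathbb Ef(S)=\alpha\sum_{\text{edges }ij}D(i,j)+\alpha'\sum_ip_i .
$$

Fix any $\omega>\mathbb Ef(S)$ and put

$$
q=\Bigl\lceil\frac2{1-\nu}\Bigr\rceil,\qquad \lambda=\frac{2^{q+5}\omega}{|A|},\qquad r_k=\lambda2^{k(1-\nu)}.
$$

Let $O(i,r)$ be the set of sites within $D$-distance $r$ of $i$.

*Step 1: most sites have large balls.* Call $i\in A$ *sparse* if, for some $k\le K$,

$$
p_i>r_k\quad\text{and}\quad|A\cap O(i,r_k)|<2^k .
$$

Let $k=k_i$ be the least such index. For $r_k/4\le r\le r_k/2$ we have $2^{k-q}\le|A\cap O(i,r)|<2^k$. If $k\ge q$, this follows from minimality and $r_{k-q}\le r_k/4$. If $k<q$, it holds because the ball contains $i$. The hypothesis now gives

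$$
\int_0^{r_k/2}f\{O(i,r)\}\,dr\ge\frac{r_k}4\,2^{(k-q)\nu}\ge\lambda2^{k-q-2}. \tag{5}
$$

Select a sparse site $i$ with the largest $k_i$, delete all sparse sites within distance $r_{k_i}$ of it, and repeat. The number of sparse sites is at most $\sum2^{k_i}$, summed over the selected sites.

For selected $i$, the functions $v_i=\{r_{k_i}/2-D(i,\cdot)\}_+$ are 1-Lipschitz, vanish at $o$, and have disjoint supports. Hence $\sum_i|v_i(j)-v_i(l)|\le2D(j,l)$ and $\sum_iv_i(j)\le p_j$. Integrating over level sets shows that the left side of (5) equals

$$
\alpha\sum_{\text{edges }jl}|v_i(j)-v_i(l)|+\alpha'\sum_jv_i(j).
$$

Its sum over selected $i$ is therefore at most $2\omega$. So there are at most $2^{q+3}\omega/\lambda=|A|/4$ sparse sites.

Let $A'$ consist of the sites of $A$ that are not sparse and have $p_i\le4\bar p$. By Markov's inequality, $|A'|\ge|A|/2$.

*Step 2: the hierarchy.* Put $X_0=A'\cup\{o\}$. For $1\le k\le K$, let $X_k$ be a maximal subset of $X_{k-1}$ that contains $o$ and has pairwise distances greater than $2r_k$. Let $\pi_k:X_{k-1}\to X_k$ fix $X_k$ and move each point by at most $2r_k$.

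For $x\in X_k\setminus\{o\}$ we have $p_x>2r_k$, so $O(x,r_k)$ contains at least $2^k$ sites of $A$. These balls are disjoint, and thus $|X_k\setminus\{o\}|\le|A|/2^k$.

The fibers of $\pi_k\circ\cdots\circ\pi_1$ form nested partitions of $A'$. Order $A'$ so that every fiber is an interval, and cut all partitions after every $b$th site. This defines $\mathcal P_0,\dots,\mathcal P_K$. Each $B\in\mathcal P_k$ has a center $x_B\in X_k$, the common image of its sites.

At most $2|A|/2^k$ blocks of level $k$ have a center other than $o$. By the Cauchy–Schwarz inequality, their total weight is at most $2t_k|A|2^{-k/2}$.

*Step 3: the cover.* Put $x_B^+=\pi_{k+1}(x_B)$ at levels $k<K$, and $x_B^+=o$ at level $K$. For $i\in S\cap A'$, the chain of centers above $i$ starts in $S$ and ends at $o\notin S$. So the blocks for which $S$ separates $x_B$ from $x_B^+$ cover $S\cap A'$. Blocks centered at $o$ are never used. Therefore

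$$
\begin{aligned}
\mathbb E\kappa(S)&\le\sum_Bg(B)D(x_B,x_B^+)\\
&\le\sum_{k<K}2t_k|A|2^{-k/2}\cdot2r_{k+1}+2t_K|A|b^{-1/2}\cdot4\bar p\\
&\le C_\nu\bigl(H\omega+b^{-1/2}\,\mathbb E|S\cap A|\bigr).
\end{aligned}
$$

Letting $\omega\downarrow\mathbb Ef(S)$ completes the proof. ∎

The choice of $t_k$ gives

$$
H\le C_\nu\times\begin{cases}1,&\nu>1/2,\\ (K+1)\{\log(K+2)\}^{1/2},&\nu=1/2,\\ b^{1/2-\nu},&\nu<1/2.\end{cases} \tag{6}
$$

In the critical case, quadratic growth removes the factor $K+1$.

**Lemma B.2.** *Under $C_1$, $C_4(2)$ and $C_6$, for each $K\ge0$ there is a hierarchy on all sites, with blocks of at most $C4^K$ sites, such that for $|S|\le n/2$,*

$$
\kappa(S)\le C\bigl[\{\log(K+2)\}^{1/2}|\partial S|+2^{-K}|S|\bigr].
$$

*Proof.* Here $O(i,r)$ is a ball in the graph metric. Let $X_0$ be the set of all sites. Let $X_k$ be a maximal subset of $X_{k-1}$ with pairwise distances greater than $2^k$, and take as blocks the fibers of the composed nearest-point maps. A block of level $k$ lies within $2^{k+1}$ of its center, so it has at most $C4^k$ sites.

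Applying $C_4(2)$ to successive balls gives $|O(i,r)|\ge c\min(r^2,n)$. By volume comparison, a ball of radius $2^{k+2}$ meets at most $C$ blocks of level $k$. It can therefore be covered with weight $Ct_k2^k$.

Fix a small $\eta\in(0,1)$. For $i\in S$, let $k_i$ be the largest $k\le K$ with $|S\cap O(i,2^k)|\ge\eta4^k$. Select a site with the largest $k_i$, delete the sites of $S$ within distance $2^{k_i+2}$ of it, and repeat. The selected balls $O(i,2^{k_i+1})$ are disjoint, and

$$
\kappa(S)\le C\sum_{i\text{ selected}}t_{k_i}2^{k_i}.
$$

At most $|S|/(\eta4^K)$ selected sites have $k_i=K$. They contribute at most $C2^{-K}|S|$.

Suppose instead that $k=k_i<K$. Then $|S\cap O(i,2^{k+1})|<4\eta4^k$. So for some integer $r\in[2^k,2^{k+1})$, at most $4M\eta2^k$ edges with both endpoints in $S$ leave $O(i,r)$. By $C_4(2)$, the set $S\cap O(i,r)$ has at least $\eta^{1/2}2^k/M$ boundary edges. For small $\eta$, at least $c2^k$ of them belong to $\partial S$. Since the balls are disjoint, the sum of $2^{k_i}$ over these sites is at most $C|\partial S|$. ∎

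## Appendix C Upper bounds

We use the Gaussian Poincaré and concentration inequalities (Boucheron, Lugosi and Massart, 2013). If $\zeta$ is Gaussian with covariance at most $v\mathbb I$, then

$$
\operatorname{Var}f(\zeta)\le v\,\mathbb E|\nabla f|^2,\qquad \mathbb P(|f-\mathbb Ef|>x)\le2\exp\Bigl(-\frac{x^2}{2v\sup|\nabla f|^2}\Bigr).
$$

Consider two candidates at distance $u$ and uncontaminated data. Call the comparison *regular* if the truth is within $c_2u$ of one candidate. In the second stage we also require that $\widehat\vartheta$ be a fixed point within $c_2u$ of $\vartheta$.

Let $\zeta=Y$ in the first stage and $\zeta=(e_i,x_i)_{i\le n}$ in the second. Let $Q$ and $Q_0$ be its true and reference laws.

**Lemma C.1.** *The constants $c_1,c_2>0$ can be chosen so that every regular comparison has the following properties.*

*(i) For all $i$, the difference $\mathbb Ez_i-\mathbb E_0z_i$ is at most $c_1u/16$ in absolute value if the truth is near the first candidate. It is at least $c_1u$ if the truth is near the second.*

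*(ii) The laws $Q$ and $Q_0$ are Gaussian, and the covariance of $Q_0$ has eigenvalues in $[c,C]$. The covariances differ by at most $Cu$ in operator norm, and the means differ by at most $Cu$ in each coordinate.*

*Proof.* *First stage.* Part (ii) follows from $C_1$ and the resolvent identity. The precision matrix of $Y$ is

$$
\Omega=\tau^{-2}\bigl\{\mathbb I_n-\rho(\mathbf W+\mathbf W^\top)+\rho^2\mathbf W^\top\mathbf W\bigr\}.
$$

Its $i$th row is supported on $N_i$. It therefore equals the corresponding row of $\operatorname{Cov}(Y_{N_i})^{-1}$, and is a Lipschitz function of $\operatorname{Cov}(Y_{N_i})$.

By $C_1$, some site $l$ is at distance exactly two from $i$, and $(\mathbf W^\top\mathbf W)_{il}\ge M^{-2}$. The entry $\Omega_{il}$ determines $\rho^2/\tau^2$. Then $\Omega_{ii}$ determines $1/\tau^2$, and $\Omega_{ij}$, for a neighbor $j$, determines $\rho/\tau^2$. All these relations are linear with bounded coefficients. Hence $(\rho,\tau)$ is a Lipschitz function of $\operatorname{Cov}(Y_{N_i})$.

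It follows that the two candidates differ by at least $cu$ in the covariance of $Y_{N_i}$ or in $\mu$. In the first case, the characteristic functions differ in modulus by $cu$ at some unit frequency. In the second, at a small fixed multiple of the $i$th coordinate vector, their arguments differ by an angle in $[cu,1]$ and their moduli are at least $c$. In both cases $\mathbb E_{\vartheta''}z_i-\mathbb E_{\vartheta'}z_i\ge cu$. As $\mathbb E_\vartheta z_i$ is Lipschitz in $\vartheta$, part (i) follows for small $c_2$.

*Second stage.* We have

$$
e=\epsilon+\langle\mathcal X,\beta-\beta'\rangle+(\rho-\widehat\rho)\mathbf W(\mathbb I_n-\rho\mathbf W)^{-1}U+m\mathbf 1_n,\qquad m=(1-\widehat\rho)(\mu-\widehat\mu).
$$

This gives (ii). The Gaussian characteristic function gives

$$
\mathbb Ez_i=\cos(m)\exp\Bigl(-\frac{\operatorname{Var}e_i+\operatorname{Var}x_i}2\Bigr)\sinh\{\operatorname{Cov}(e_i,x_i)\},
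$$

where

$$
\operatorname{Cov}(e_i,x_i)=\frac{\langle\Gamma(\beta-\beta'),\beta''-\beta'\rangle}{\|\beta''-\beta'\|_*}+O(|\rho-\widehat\rho|).
$$

By $C_2$, this covariance is $O(c_2u)$ when $\beta$ is near $\beta'$, and at least $(c-Cc_2)u$ when $\beta$ is near $\beta''$. Since $|m|\le Cc_2$ and $\mathbb E_0z_i=0$, part (i) follows. ∎

**Lemma C.2.** *Let $L$ be a sufficiently large constant. In a regular comparison, with probability at least $1-2\exp(-c|A|u^2)$, the uncontaminated $F$ lies on the correct side of the threshold by at least $c_1u|A|/16$. Replacing the data on any set $S$ changes $F$ by at most $4L\bar\kappa_u(S^+)$.*

*Proof.* Only the scores on $S^+$ can change. The change in $T_B$ is at most $4Lg(B)$, and it is also at most the sum of the changes in its sub-blocks. Induction over the levels proves the last claim.

Each derivative $\partial T_B/\partial z_i$ lies in $[0,1]$. Bounded degree gives $|\sum_i\alpha_i\nabla z_i|^2\le C\sum_i\alpha_i^2$ for all coefficients $\alpha_i$, where gradients are taken in $\zeta$. Thus

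$$
|\nabla H_B|^2\le C|B|,\qquad|\nabla F|^2\le C|A|. \tag{7}
$$

Under $Q_0$ each $H_B$ is centered. So at level $k$,

$$
Q_0\{|H_B|>Lg(B)\}\le2\exp(-cL^2t_k^2).
$$

For a top block $B$, put $E_B=T_B-\sum_{i\in B}(z_i-\mathbb E_0z_i)$. Then $\mathbb E_0E_B=0$. Also $\partial E_B/\partial z_i$ lies in $[-1,0]$, and it vanishes unless $|H_{B'}|>Lg(B')$ for some block $B'\ni i$. A union bound over the levels and the Poincaré inequality give

$$
\mathbb E_0E_B^2\le Ce^{-cL^2}|B|.
$$

The variable $E_B$ depends on at most $C|B|$ coordinates. For $\|\Delta\|_{\rm op}<1$,

$$
1+\chi^2\{N(v,\mathbb I+\Delta),N(0,\mathbb I)\}=\det(\mathbb I-\Delta^2)^{-1/2}\exp\{v^\top(\mathbb I-\Delta)^{-1}v\}.
$$

Suppose that $u$ is below a small constant $u_0$. By Lemma C.1(ii) and $|B|u^2\le1$, the $\chi^2$ divergence between the marginals of $Q$ and $Q_0$ on these coordinates is at most $C|B|u^2$. The Cauchy–Schwarz inequality then gives, for large $L$,

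$$
|\mathbb EE_B|\le Ce^{-cL^2/2}u|B|\le c_1u|B|/16 .
$$

If $u>u_0$, all blocks have at most $u_0^{-2}$ sites. Then no clipping occurs once $L\ge2/u_0$, and $E_B=0$.

Now apply Lemma C.1(i) and $|A'|\ge|A|/2$. We get $\mathbb EF\le c_1u|A|/8$ when the truth is near the first candidate, and $\mathbb EF\ge3c_1u|A|/8$ when it is near the second. Gaussian concentration and (7) finish the proof. ∎

**Proposition C.1.** *There is a constant $c_3>0$ with the following property. Suppose that $\bar\kappa_u(S^+)\le c_3u|A|$ for all $u\in[\delta,1]$ and all sets $S$ available to the adversary. Then, with probability at least $9/10$,*

$$
|\widehat\vartheta-\vartheta|\le C(\delta+|A|^{-1/2}),\qquad \|\widehat\beta-\beta\|_{\mathcal L^2}\le C(\delta+|A|^{-\gamma})^\theta .
$$

*Proof.* Take $c_3<c_1/(64L)$. On the event in Lemma C.2, no available contamination alters the outcome of a regular comparison at distance $u\ge\delta$.

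Let $\vartheta^*$ be the grid point nearest to the truth, and put $u_1=C_1'(\delta+|A|^{-1/2})$ with $C_1'$ large. Comparisons of $\vartheta^*$ with candidates at distance at least $u_1$ are regular. Grouping these candidates into dyadic shells, the probability that $\vartheta^*$ loses to one of them is at most

$$
C\sum_{j\ge0}(2^ju_1|A|^{1/2})^3\exp(-c4^ju_1^2|A|)\le1/20 .
$$

Otherwise $\vartheta^*$ has radius below $u_1$, and so has $\widehat\vartheta$. If the two differ, one beats the other. Their distance is therefore below $u_1$.

In the second stage, take $u_2=C_2'(\delta+|A|^{-\gamma})$ with $C_2'$ large. Apply a union bound over the rivals in $\mathcal N_2$ and over all values of $\widehat\vartheta$ in $\mathcal N_1$ within $2u_1$ of the truth. The failure probability is at most

$$
2|\mathcal N_1||\mathcal N_2|\exp(-c|A|u_2^2)\le1/20 .
$$

The same radius argument gives $\|h\|_*\le Cu_2$ for $h=\widehat\beta-\beta$. Finally, by Hölder's inequality,

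$$
\|h\|_{\mathcal L^2}^2\le\|h\|_*^{2\theta}\Bigl(\sum_jj^{2s}h_j^2\Bigr)^{1-\theta}\le C\|h\|_*^{2\theta}. \qquad ∎
$$

*Proof of the upper bounds in Theorem 1.* Let $A$ attain the maximum $\Phi$ in (2). For every $S$,

$$
|S\cap A|^{1/2}\le\frac{\delta|A|}{\Phi}\operatorname{cost}(S),\qquad |S\cap A|\le\frac{|A|}{\Phi}\operatorname{cost}(S).
$$

For $u\ge\delta$, apply Lemma B.1 with $\nu=1/2$ and $f=\delta|A|\Phi^{-1}\operatorname{cost}$, taking for $b$ the largest power of two not exceeding $u^{-2}$. For $u<\delta$, use singletons. By (3) and (6),

$$
\bar\kappa_u(S^+)\le C\ell(\delta)\,u|A|/\Phi\qquad(u\ge\delta).
$$

Proposition C.1 applies when $\Phi\ge C\ell(\delta)$. It remains to note that $|A|^{-1/2}\le\delta$ in (a) and $|A|^{-\gamma}\le\delta$ in (b). ∎

*Proof of Theorem 2(a).* Let $A$ be the set of all sites. We choose the hierarchies so that

$$
\bar\kappa_u(S^+)\le C(\Lambda_d+uV)\qquad\text{for }u\ge2n^{-1/2}. \tag{8}
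$$

For $d\ne2$, use Lemma B.1 with $f(S)=M|\partial S|$ and $\nu=1-1/d$.

- If $d>2$, let $b$ be the largest power of two not exceeding $\min(u^{-2},n/2)$. Then $H\le C$, and (8) follows. This choice involves neither $V$ nor $P$.
- If $d<2$, require also $b\le(V/P)^d$. Then $HP\le C\Lambda_d$ and $Vb^{-1/2}\le C(\Lambda_d+uV)$.

For $d=2$, use Lemma B.2. Take the largest $K$ such that $2^K\le V/P$ and the size bound $C4^K$ is at most $u^{-2}$, and take $K=0$ if there is none. This also gives (8).

Since $V\le cn$, Proposition C.1 applies with $\delta=C(n^{-1/2}+\Lambda_d/n)$. The slope rate follows from $\gamma\theta=s/(2s+a+1)$. ∎

## Appendix D Lower bounds

The *null model* has $\beta_0=\rho=0$, $\beta=0$, $\sigma=1$ and $\Gamma\phi_j=j^{-a}\phi_j$. An *alternative of size $v$* either changes $\rho$ to $v$, or changes $\beta$ to a function with $\|\beta\|_*\le v$.

In the first case, $Y$ is independent of the curves and has precision matrix $\mathbb I_n+O(v)$ in operator norm. In the second, given the curves, $Y$ is shifted by $w=(\langle\mathcal X_i,\beta\rangle)_{i\le n}$.

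We use the following two-point argument. Suppose that the null and an alternative can be coupled so that, with probability at least $1/2$, the samples agree outside a set of cost at most one. The adversary can then bring the alternative within total variation distance $1/2$ of the null. The minimax error is consequently at least half the distance between the two parameters.

**Lemma D.1.** *Fix a partition of the sites. Each of the following laws can be coupled with $N(0,\mathbb I_n)$ so that the samples differ on each part $B$ with probability at most $Cv|B|^{1/2}$:*

*(i) $N(0,\Omega^{-1})$, where $\|\Omega-\mathbb I_n\|_{\rm op}\le v\le1/2$;*

*(ii) $N(w,\mathbb I_n)$, conditionally on a random $w$ with $\mathbb Ew_i^2\le v^2$, the probability being averaged over $w$.*

*Proof.* For (ii), couple each part maximally. The samples differ on $B$ with conditional probability at most $|w_B|$.

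For (i), reveal the parts in order. Couple the conditional law of $Y_B$, given the earlier parts, maximally with $N(0,\mathbb I_B)$. By convexity, its expected Kullback–Leibler divergence from $N(0,\mathbb I_B)$ is at most that of the law of $Y_B$ given $Y_{B^c}$. The latter law has covariance $\Omega_{BB}^{-1}$ and mean $-\Omega_{BB}^{-1}\Omega_{BB^c}Y_{B^c}$. Since $\|\Omega_{BB^c}\|_F^2\le v^2|B|$, the expected divergence is at most $Cv^2|B|$. Pinsker's and Jensen's inequalities complete the proof. ∎

*Proof of the lower bounds in Theorem 1.* Let $m=\delta^{-2}$ in (a) and $m=\delta^{-1/\gamma}$ in (b). Start with the set $A_1$ of all sites. While $|A_l|\ge m$, definition (2) provides a set $S_l$ such that $B_l=S_l\cap A_l$ is nonempty and

$$
\operatorname{cost}(S_l)\min(1,\delta|B_l|^{1/2})\le\Phi\,|B_l|/|A_l|.
$$

Put $A_{l+1}=A_l\setminus B_l$. The process ends with a set $A_\infty$ of fewer than $m$ sites, and

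$$
\sum_l\operatorname{cost}(S_l)\min(1,\delta|B_l|^{1/2})\le\Phi\sum_{k=1}^n\frac1k\le\frac14. \tag{9}
$$

For (a), take $\rho=\eta\delta$ with a small constant $\eta$. Apply Lemma D.1 to the partition $A_\infty,B_1,B_2,\dots$. The samples differ on $A_\infty$ with probability at most $C\eta\le1/4$. By (9), the union of those $S_l$ for which they differ on $B_l$ has expected cost at most $1/4$. Markov's inequality and the two-point argument give $R_\rho\ge\eta\delta/2$.

For (b), put $J=\lceil64\delta^{-2/(2s+a)}\rceil$ and

$$
\beta_\iota=\eta J^{-s-1/2}\sum_{j=1}^J\iota_j\phi_{J+j},\qquad\iota\in\{0,1\}^J.
$$

For small $\eta$, these slopes satisfy $C_3$ and $\|\beta_\iota\|_*\le\eta\delta$. The Varshamov–Gilbert bound gives at least $2^{J/8}$ of them at mutual $\mathcal L^2$ distances at least $cJ^{-s}\ge c\delta^\theta$.

Apply Lemma D.1(ii) on the sets $B_l$ only. By (9), with probability at least $3/4$ the adversary can turn the sample into one from the model

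$$
Y_i=\langle\mathcal X_i,\beta_\iota\rangle\,1\{i\in A_\infty\}+\epsilon_i .
$$

The divergence of this model from the null is at most $m\eta^2\delta^2/2\le\eta^2J$. By Fano's inequality (Tsybakov, 2009, Chapter 2), every rule for identifying $\iota$ in it has average error at least $3/4$. Under the actual contamination the average error is at least $1/2$. Hence $R_\beta\ge c\delta^\theta$. ∎

Under $C_5(d)$, split the sites recursively. For $2^j\le n$, let $\mathcal Q_j$ consist of the maximal sets in this recursion with at most $2^j$ sites. These partitions are nested, and

$$
c2^j\le|B|\le2^j\quad(B\in\mathcal Q_j),\qquad \sum_{B\in\mathcal Q_j}|\partial B|\le Cn2^{-j/d}. \tag{10}
$$

For the last bound, charge $M|B|^{-1/d}$ to each site of a set $B$ when $B$ is split. The sizes of the sets containing a given site decrease geometrically, so its total charge before $\mathcal Q_j$ is reached is at most $C2^{-j/d}$.

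The next lemma produces the iterated logarithm. Call a measurable function $f$ *cost-Lipschitz* if $|f(y)-f(y')|\le\operatorname{cost}(S)$ whenever $y$ and $y'$ agree outside $S$.

**Lemma D.2.** *Assume $C_1$, $C_5(2)$ and $1\le P\le V\le n$, and let $\xi\sim N(0,\mathbb I_n)$. There is a function $\Psi$ such that*

$$
|\mathbb Ef(\xi+w)-\mathbb Ef(\xi)|\le\Psi(w)
$$

*for all $w\in\mathbb R^n$ and all cost-Lipschitz $f$. Moreover $\mathbb E\Psi(w)\le Cvn/\Lambda_2$ for every random $w$ with $\max_i\mathbb Ew_i^4\le v^4$.*

*Proof.* The derivative of $x\mapsto\mathbb Ef(\xi+xw)$ is $\mathbb E\{f(\xi+xw)\,w^\top\xi\}$. Translates of $f$ are cost-Lipschitz, so it suffices to bound $|\mathbb E\{f(\xi)\,w^\top\xi\}|$ uniformly in $f$.

Put $K=1+\lfloor\log_2(V/P)\rfloor$ and $t^2=\tfrac12\log(K+1)$. For $B\in\mathcal Q_j$ with $0\le j<K$, let $\sigma_B=|w_B|$, and omit the blocks with $\sigma_B=0$. Define

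$$
\xi_B=\frac{w_B^\top(\xi_i)_{i\in B}}{\sigma_B},\qquad G_B=\frac{\sigma_B}t\bigl(e^{t\xi_B-t^2/2}-1\bigr),\qquad Z_B=G_B-\sigma_B\xi_B .
$$

Then

$$
w^\top\xi=\frac1K\sum_j\sum_{B\in\mathcal Q_j}G_B-Z,\qquad Z=\frac1K\sum_j\sum_{B\in\mathcal Q_j}Z_B .
$$

Given the coordinates outside $B$, the variable $G_B$ has mean zero, and its absolute value has mean at most $2\sigma_B/t$. Hence $|\mathbb E(fG_B)|\le\operatorname{cost}(B)\sigma_B/t$. Also $\mathbb EZ=0$, and the Efron–Stein inequality gives $\operatorname{Var}f\le Cn/P^2$. We may therefore take

$$
\Psi(w)=\frac1{Kt}\sum_j\sum_{B\in\mathcal Q_j}\operatorname{cost}(B)\,\sigma_B+\frac{Cn^{1/2}}P\bigl(\mathbb E_\xi Z^2\bigr)^{1/2}.
$$

We have $\mathbb E\sigma_B\le v2^{j/2}$ and $2^{j/2}\le V/P$. By (10), the first term has expectation at most $Cvn/(tP)$.

For the second term, variables $Z_B$ on disjoint blocks are uncorrelated. If $B'\subseteq B$, then $\xi_{B'}$ and $\xi_B$ have correlation $r=\sigma_{B'}/\sigma_B$, and

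$$
\mathbb E_\xi(Z_BZ_{B'})=\frac{\sigma_B\sigma_{B'}}{t^2}\bigl(e^{t^2r}-1-t^2r\bigr)\le e^{t^2}\frac{\sigma_{B'}^3}{\sigma_B}.
$$

Fix $j'\le j$ and $B\in\mathcal Q_j$. Two applications of the Cauchy–Schwarz inequality give

$$
\sum_{B'\in\mathcal Q_{j'},\,B'\subseteq B}\frac{\sigma_{B'}^3}{\sigma_B}\le\Bigl(\sum_{B'}\sigma_{B'}^4\Bigr)^{1/2}\le\Bigl(2^{j'}\sum_{i\in B}w_i^4\Bigr)^{1/2}.
$$

After summing over $B\in\mathcal Q_j$, the expectation is at most $Cv^2n2^{(j'-j)/2}$. Summing over $j$ and $j'$ gives $\mathbb EZ^2\le Cv^2ne^{t^2}/K$. The second term of $\Psi$ thus has expectation at most $CvnK^{-1/4}/P\le Cvn/(tP)$. Finally, $tP\asymp\Lambda_2$. ∎

*Proof of Theorem 2(b).* The terms $n^{-1/2}$ and $n^{-s/(2s+a+1)}$ follow from Theorem 1, because $\Phi=0$ when $m>n$.

For two samples, let $\mathsf d$ be the least cost of a set outside which they agree. We claim that an alternative of size $v=\eta\Lambda_d/n$ can be coupled with the null so that $\mathbb E\,\mathsf d\le C\eta$.

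For small $\eta$, the claim and the two-point argument give $R_\rho\ge c\Lambda_d/n$. For the slope, take $\beta=\eta J^{-s}\phi_J$ with $J=\lceil(n/\Lambda_d)^{2/(2s+a)}\rceil$. This alternative has size $v$ and gives $R_\beta\ge c(\Lambda_d/n)^\theta$. It remains to prove the claim.

*Case $d>2$.* Lemma D.1 with singletons gives $\mathbb E\,\mathsf d\le Cvn/P$ on every network.

*Case $d<2$.* If $(V/P)^d>n$, then $\Lambda_d\le n^{1/2}$, and the bounds already proved suffice. Otherwise use $\mathcal Q_j$ with $2^j\asymp(V/P)^d$. By Lemma D.1 and (10),

$$
\mathbb E\,\mathsf d\le Cv2^{j/2}\Bigl(\frac{n2^{-j/d}}P+\frac nV\Bigr)\le\frac{Cvn}{\Lambda_d}.
$$

*Case $d=2$.* The function $\mathsf d$ is a bounded lower semicontinuous metric on a Polish space. By the Kantorovich–Rubinstein theorem (Villani, 2003, Theorem 1.14), the least value of $\mathbb E\,\mathsf d$ over couplings equals the supremum of the difference in expectation over cost-Lipschitz functions. For a slope alternative, condition on the curves and apply Lemma D.2.

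For $\rho=v$, color the graph properly with $q\le M+1$ colors. Let $\mathbf W_l$ retain the rows of $\mathbf W$ of color $l$ and have zeros elsewhere. For independent standard Gaussian vectors $\xi^{(l)}$, the vector

$$
(2q)^{-1/2}\sum_{l=1}^q(\mathbb I_n+2qv\mathbf W_l)\,\xi^{(l)} \tag{11}
$$

has covariance $\tfrac12\mathbb I_n+v(\mathbf W+\mathbf W^\top)+O(v^2)$ in operator norm. The covariance of $Y$ is $\mathbb I_n+v(\mathbf W+\mathbf W^\top)+O(v^2)$. So $Y$ is distributed as (11) plus an independent centered Gaussian vector $\xi^{(0)}$ with covariance $\tfrac12\mathbb I_n+O(v^2)$.

Remove the terms $2qv\mathbf W_l\xi^{(l)}$ one at a time. Each shifts the coordinates of color $l$ by a function of the other coordinates of $\xi^{(l)}$. Condition on those coordinates and on all other summands. By Lemma D.2, each removal changes the expectation of a cost-Lipschitz function by at most $Cvn/\Lambda_2=C\eta$.

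Finally, replace $\xi^{(0)}$ by an $N(0,\tfrac12\mathbb I_n)$ vector. By Lemma D.1(i) with singletons, this changes the expectation by at most

$$
\frac{Cv^2n}{P}=C\eta^2\,\frac{P\log\log(16V/P)}n\le C\eta^2\,\frac Vn\le C\eta^2 .
$$

The resulting vector is $N(0,\mathbb I_n)$, which proves the claim. ∎
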